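# Recovery of signal sequences from Gaussian measurements at the threshold of optimally weighted $l_1$ minimization, without prior support information

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted $l_1$ minimization saves measurements, but good weights are normally computed from prior support information. We show that, for a sequence of signals, they can be learned from the compressed measurements with no loss in the leading constant. Each signal in $\mathbb R^N$ is measured by its own $n\times N$ Gaussian matrix with Gaussian noise. We assume a known bound on the noise and the sparsity defect, a signal norm at most $e^N$ times this bound, and $n$ at least polylogarithmic in $N$. Suppose that one unknown weight vector keeps the standard bound on the statistical dimension below $(1-\delta)n$ for every signal. Then a causal polynomial-time decoder stably recovers all but $O(\delta^{-2}(N/n)\log^3(eN/\delta n))$ signals, outside an event whose probability is exponentially small per signal. Consecutive supports may be disjoint, and no minimum amplitude is needed. For bounded $N/n$ and fixed $\delta$, a second decoder needs no common weight vector: of the signals that any given weights would recover with margin $\delta$, it loses only a constant number. We also prove a lower bound on the number of lost signals. The main tool is a nonasymptotic bound on the density of the debiased weighted $l_1$ solution.

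**Keywords** Compressed sensing, Weighted $l_1$ minimization, Prior support information, Phase transition, Online learning

**Mathematics Subject Classification (2020)** 94A12, 90C25, 62J07, 68Q32

## 1 Introduction

In compressed sensing one observes
$$y=Ax+z,\tag{1.1}$$
where $A$ is an $n\times N$ matrix with $n\le N$ and $z$ is noise, and one wants to reconstruct a signal $x$ that is concentrated on a small set $T$. If $|T|=k$ and $A$ is Gaussian, $l_1$ minimization succeeds with $n$ of order $k\log(eN/k)$ [5, 9].

Fewer measurements suffice when some indices are more likely than others to lie in $T$. One then solves
$$\underset{\xi\in\mathbb R^N}{\text{minimize}}\ \ \|\xi\|_{1,w}=\sum_i w_i|\xi_i|\quad\text{subject to}\quad\|y-A\xi\|_2\le\epsilon,\tag{1.2}$$
or the Lagrangian form
$$\underset{\xi\in\mathbb R^N}{\text{minimize}}\ \ \frac1{2\lambda}\|y-A\xi\|_2^2+\|\xi\|_{1,w}.\tag{1.3}$$
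Friedlander et al. [13] start from a support estimate $\widetilde T$ with $|\widetilde T|=\rho k$ and $|\widetilde T\cap T|=\alpha\rho k$, and lower the weights on $\widetilde T$. Chen and Li [7] gave a recovery condition for this method in terms of the restricted isometry and restricted orthogonality constants. It relaxes the unweighted condition when the accuracy $\alpha$ exceeds $1/2$. Mansour and Saab [18] bounded the number of Gaussian measurements that the method needs.

For Gaussian matrices, the performance of any weight vector is described by the following quantity.

**Definition 1.1.** Let $\psi(b)=\mathbb E(|g|-b)_+^2$ with $g\sim N(0,1)$. For $T\subseteq\{1,\dots,N\}$ and $w\in[0,\infty)^N$, put
$$D(T,w)=\sum_{i\in T}(1+w_i^2)+\sum_{i\notin T}\psi(w_i),\qquad D_*(T,w)=\inf_{a\ge0}D(T,aw).$$

This is the standard upper bound on the statistical dimension [1]. Noiseless recovery by (1.2) passes from failure to success at $n\approx D_*(T,w)$; see Theorem 2.1 and Proposition 3.1. Khajehnejad et al. [15], Oymak et al. [21], Flinth [12] and Díaz et al. [8] studied how to optimize the weights. In these works the decoder is given the relevant index sets and their accuracies, or the distribution of the signal.

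This leaves open where such information comes from. If $n$ is just above the optimal weighted threshold, standard $l_1$ minimization may recover none of the signals. There are then no reconstructed examples from which to estimate a prior.

Existing methods cover other situations. The recursive methods reviewed by Vaswani and Zhan [25] use the previous reconstruction as the support estimate, and assume slow support change and an accurate first reconstruction. Ramesh et al. [22] find a single common support of signals with random amplitudes. Mousavi et al. [20] tune, from the data, a threshold shared by all coordinates. Universal compressed sensing [14] treats signals whose coordinates form a stationary process. None of these results learns an unknown weight for each coordinate.

In this paper we show that the prior information need not be given: it is enough that good weights exist. We consider signals $x_1,\dots,x_L$, called frames, each measured by a fresh Gaussian matrix. Under the assumptions (3.1) and (3.2) on the noise and the dimensions, we prove the following.

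* If some unknown $w^*$ satisfies $D(T_t,w^*)\le(1-\delta)n$ for all $t$, a polynomial-time decoder recovers, with high probability, all but about $\delta^{-2}N/n$ frames, up to logarithmic factors (Theorem 3.1). For an unknown support estimate of size $O(n)$ and fixed $\delta$, the loss is polylogarithmic.
* If $N/n$ is bounded, no common weight vector is needed (Theorem 3.2).
* In a range of parameters, the loss in Theorem 3.1 is optimal among all decoders up to a squared logarithm (Theorem 3.3).

Unlike the condition in [7], these guarantees concern Gaussian matrices and signals fixed before the matrices are drawn.

The decoder learns from its failures. From a failed solution of (1.3) it computes a score for every possible weight of every coordinate. After a common shift, the weights just used have total score at least about $n$, while $w^*$ has total score at most about $D(T,w^*)$. An exponential weights update therefore moves towards $w^*$.

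Several ingredients come from earlier work. The score is a modification of Stein's unbiased risk estimate for soft thresholding [10], which was applied to debiased solutions in [3, 20]. Exponential weights are classical [17], and Leung and Barron [16] combined them with unbiased risk estimates. Approximate Gaussianity of debiased solutions is studied in [6, 19]. We need an upper bound on their density, valid for arbitrary signals and also when recovery fails. We obtain it by changing variables through the optimality conditions, as was done for fixed designs in [23, 26], and then averaging over the matrix, as in Kac–Rice calculations [2].

Section 2 contains the notation and the lemmas. Section 3 describes the decoder and states the results, and Section 4 gives the proofs.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural. A matrix is called Gaussian if its entries are independent $N(0,1)$. We write $x_T$ for the restriction of $x$ to $T$, and $A_T$ for the corresponding column submatrix. For a weight vector $w$, let $K(w)$ be the least number of entries whose removal leaves a constant vector. The function $\psi$ is convex and decreasing, with $\psi(0)=1$ and $\psi(b)\le e^{-b^2/2}$.

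The first lemma follows from Tibshirani's uniqueness theorem by rescaling the columns.

**Lemma 2.1** ([24])**.** *Let $A$ be an $m\times N$ Gaussian matrix and let $w\in(0,\infty)^N$. Almost surely, for all $y$ and all $\lambda>0$, problem (1.3) has a unique solution, and this solution has at most $m$ nonzero entries.*

We treat Gaussian noise as an extra coordinate with index $0$. Write $z=\sigma a_0$ with $a_0$ standard Gaussian, and put $\bar A=(a_0,A)$ and $\bar x=(\sigma,x)$. Then $y=\bar A\bar x$. Solutions of (1.3) are extended by zero in coordinate $0$.

Assume $\bar x\ne0$ and fix $\tau>0$. Let $\widehat x$ solve (1.3) and let $r=y-A\widehat x$, which is almost surely nonzero. Define
$$\gamma=\frac{\|r\|_2}{\lambda},\quad v=\frac{\bar A^Tr}{\|r\|_2},\quad u=\frac{\widehat x}{\tau}+v,\quad \kappa=\frac{\|r\|_2}{\tau},\quad\beta=\frac{\|\bar x-\widehat x\|_2}{\tau}.\tag{2.1}$$
Let $S$ be the support of $\widehat x$ and $s=|S|$. The optimality conditions give
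$$S=\{i\ge1:\gamma|u_i|>w_i\},\qquad v_i=\begin{cases}\operatorname{sgn}(u_i)\,w_i/\gamma,&i\in S,\\u_i,&i\notin S,\end{cases}\tag{2.2}$$
and we have
$$\widehat x=\tau(u-v),\qquad\kappa=\langle v,\bar x-\widehat x\rangle/\tau.\tag{2.3}$$
Thus $S,s,v,\kappa,\beta$ are functions of $(u,w,\gamma)$, and we use these formulas to define them for every such triple. Since $u-\bar x/\tau=v-(\bar x-\widehat x)/\tau$,
$$\|v\|_2^2-\|u-\bar x/\tau\|_2^2=2\kappa-\beta^2.\tag{2.4}$$

The next lemma compares $u$ with a direct Gaussian observation of the signal that is independent of the weights.

**Lemma 2.2.** *Let $\bar A$ be an $m\times(N+1)$ Gaussian matrix, and let $w\in(0,\infty)^N$ be independent of it, with density $q$. Fix $\bar x\neq0$ and $\tau>0$. Let $\mathbb E_0$ denote expectation when $w\sim q$ and $u\sim N(\bar x/\tau,I_{N+1})$ are independent. Then every measurable $F\ge0$ satisfies*
$$\mathbb E\int_0^\infty F(u,w,\gamma)\,\frac{d\lambda}{\lambda}\le\int_0^\infty\mathbb E_0\big[F(u,w,\gamma)\,\Lambda\big]\,\frac{d\gamma}{\gamma}.$$
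*Here $\Lambda=0$ unless $\kappa>0$ and $s\le m$. In that case, with $\varphi(b)=b-1-\log b$,*
$$\Lambda=4\beta\,e^{m\varphi(\beta^2/m)/2}\cdot\frac{\kappa^{m-s}e^{-\kappa}}{(m-s)!}\cdot\frac{m+\|v_S\|_2^2}{\kappa}.\tag{2.5}$$

For scalars $u$ and $w$, the decoder uses the score
$$\ell_\gamma(u,w)=\min\{\gamma^2u^2,w^2\}+(1+\gamma^2)\mathbf 1_{\{\gamma|u|>w\}}.\tag{2.6}$$
For $\gamma=1$ this is Stein's unbiased risk estimate plus one. The parameter $\gamma$ is needed because, by (2.2), problem (1.3) thresholds at $w_i/\gamma$ and not at $w_i$.

**Lemma 2.3.** *Let $0<\gamma\le2$, $0<\zeta\le1/50$ and $0<\eta\le\zeta/200$.*

(1) *Let $w$ be a random variable in $[0,W]$, let $B=W^2+5$, and suppose $\eta B\le0.4$. For every real $u$,*
$$\mathbb Ee^{-\eta\ell_\gamma(u,w)}\cdot\mathbb E\exp\big(\eta\ell_\gamma(u,w)-2\eta^2B^2\mathbf 1_{\{\gamma|u|>w\}}\big)\le1.$$

(2) *Let $w\in(0,\infty]$, $\mu\in\mathbb R$ and $g\sim N(0,1)$. With $\psi(\infty)=0$,*
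$$\frac1\eta\log\mathbb Ee^{\eta[\ell_\gamma(\mu+g,w)-\gamma^2g^2]}\le\min\Big\{1+w^2+\zeta,\ (1+\zeta)\psi\Big(\frac w{\sqrt{1+\zeta}}\Big)+10\mu^2\Big\}.$$

Finally, we recall the phase transition for known weights. It serves only as the benchmark for our results.

**Theorem 2.1** ([1], Theorem 7.1, applied to the descent cone)**.** *Let $x\ne0$, $w\in(0,\infty)^N$, $g\sim N(0,I_N)$, and*
$$d(x,w)=\mathbb E\inf_{a\ge0}\operatorname{dist}^2\big(g,\,a\,\partial\|x\|_{1,w}\big).$$
*Let $A$ be an $n\times N$ Gaussian matrix, $y=Ax$ and $b>0$. If $n\ge d(x,w)+b$, then $x$ is the unique solution of (1.2) with $\epsilon=0$. If $n\le d(x,w)-b$, it is not. Each statement holds with probability at least $1-4\exp(-cb^2/(d(x,w)+b))$.*

## 3 Main results

Let $x_1,\dots,x_L\in\mathbb R^N$ be fixed signals, with $N\ge2$, and let $y_t=A_tx_t+z_t$. The $A_t$ are $n\times N$ Gaussian matrices, $z_t\sim N(0,\sigma_t^2I_n)$, and all of these are independent. At time $t$ the decoder receives $A_t$, $y_t$ and a tolerance $\varepsilon_t>0$. Let $T_t$ be any sets such that
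$$\|(x_t)_{T_t^c}\|_2^2+\sigma_t^2\le\varepsilon_t^2,\qquad\|x_t\|_2\le e^N\varepsilon_t.\tag{3.1}$$
Fix a margin $0<\delta<1$ and assume
$$C\delta^{-3}h^2\log N\le n\le N,\qquad\text{where }h=\log\frac{eN}{\delta n}\tag{3.2}$$
and $C$ is sufficiently large. The decoder uses the parameters
$$\zeta=\frac\delta{50},\qquad m=\lfloor(1-\zeta)n\rfloor,\qquad W_0=\sqrt{2\log\frac N{\zeta n}},\qquad J=\Big\lceil\frac{2W_0}\zeta\Big\rceil,$$
$$W=(J+1)\zeta,\qquad B=W^2+5,\qquad\eta=\frac{\zeta}{B^2}.$$
Note that $36\le B\le Ch$. The intervals $I_j=[j\zeta,(j+1)\zeta]$, $1\le j\le J$, cover $[\zeta,W]$.

A *state* is a list $q=(q_1,\dots,q_N)$ of positive probability densities on $[\zeta,W]$. Given a state and a frame $(A,y,\varepsilon)$, let $(A',y')$ consist of the first $m$ rows and $(A'',y'')$ of the others. One *step* is the following procedure.

1. Draw independent weights $w_i\sim q_i$ and a uniform $U\in[0,1]$. Solve (1.3) with data $(A',y')$ for $\lambda=2^U\varepsilon,\,2^{U+1}\varepsilon,\dots$. Stop at the first solution $\widehat x$ whose residual $r=y'-A'\widehat x$ satisfies $\gamma:=\|r\|_2/\lambda\le2$.
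2. Put $\tau=\|y''-A''\widehat x\|_2/\sqrt{m(n-m)}$. If $\zeta m\tau^2\le\varepsilon^2$, *accept* $\widehat x$ and keep the state.
3. Otherwise *reject*. Compute $u=\widehat x/\tau+A'^Tr/\|r\|_2$ and replace each $q_i$ by $q_i(\cdot)\,e^{-\eta\ell_\gamma(u_i,\cdot)}/Z_i$, where $Z_i$ is the normalizing constant.

The decoder runs $J$ copies of this procedure. Copy $j$ starts from
$$q_i=\Big(1-\frac n{2N}\Big)\mathrm{Unif}(I_j)+\frac n{2N}\,\mathrm{Unif}[\zeta,W]\qquad(1\le i\le N).\tag{3.3}$$
If some copy accepts at time $t$, the decoder outputs an accepted estimate $\widehat x_t$. Otherwise it declares the frame *lost*.

**Theorem 3.1.** *Assume (3.1) and (3.2). Suppose that some $w^*\in[0,\infty)^N$, unknown to the decoder, satisfies*
$$D(T_t,w^*)\le(1-\delta)n\qquad(1\le t\le L).\tag{3.4}$$
*Then, with probability at least $1-Le^{-c\delta^3n/h^2}$, the number of lost frames is at most*
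$$C\,\frac{h^2}{\delta^2}\Big(1+\frac{K(w^*)\,h}{n}\Big),\tag{3.5}$$
*and every other frame satisfies*
$$\|\widehat x_t-x_t\|_2\le\frac{10\,\varepsilon_t}{\sqrt\delta}.\tag{3.6}$$

**Remark 3.1.** The bound (3.5) does not depend on $L$, and the decoder knows which frames it has lost. The factor $\delta^{-1/2}$ has the same order as the noise sensitivity of optimally tuned $l_1$ minimization near its threshold [11].

**Remark 3.2.** On the event in the theorem, each step solves $O(N)$ problems of the form (1.3). At time $t$, each $q_i$ consists of at most $t+3$ pieces of the form $e^{-aw^2-b}$. The running time is therefore polynomial in $N$ and $L$. As usual, we count the exact solution of (1.3) and sampling from these pieces as polynomial-time operations.

Condition (3.4) asks for one weight vector, with one scaling, that suits every frame. The next theorem removes both requirements. Its decoder is efficient when $N/n$ is bounded, which is the classical regime for phase transitions.

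**Theorem 3.2.** *Assume (3.1) and (3.2). There are an integer $M\le C\delta^{-2}h^3N/n$ and a causal decoder, performing at most $(L+1)^M$ steps per frame, with the following property. For every $w^*\in(0,\infty)^N$, with probability at least $1-(L+1)^{M+1}e^{-c\delta^3n/h^2}$, the decoder loses at most $2M/\delta$ of the frames that satisfy*
$$D_*(T_t,w^*)\le(1-\delta)n,\tag{3.7}$$
*and every estimate that it outputs has error at most $15\varepsilon_t/\sqrt\delta$.*

**Remark 3.3.** For fixed $\delta$ and bounded $N/n$, the integer $M$ is a constant, although a large one. The frames that violate (3.7) need not be sparse. By a union bound, the theorem also covers frames that follow several unknown priors in an arbitrary order, with a loss of at most $2M/\delta$ frames per prior.

Some frames must be lost, whatever the decoder.

**Theorem 3.3.** *For each $R\ge1$ there is $c_R>0$ with the following property. Let $n\ge\log N$, $N/n\ge1/c_R$ and $n\le K\le n(N/n)^{c_R}$. Then there is $L\ge c_R(K/n)\log(N/n)$ such that every decoder, even a noncausal one with unlimited computing time, has error greater than $R$ on at least $L/2$ frames in expectation, for some sequence of $L$ signals. This sequence satisfies (3.1) with $\sigma_t=\varepsilon_t=1$, and satisfies (3.4) with $\delta=1/2$ and $K(w^*)\le K$.*

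Thus, for $\delta=1/2$ and in this range of $K$, the bound (3.5) is optimal up to a factor $O(h^2)$.

To compare with decoders that know the prior, put
$$\Theta(p)=\inf_{b\ge0}\big\{p(1+b^2)+(1-p)\psi(b)\big\}.$$
For standard $l_1$ minimization and $|T|=k$ one has $D_*=N\Theta(k/N)$.

**Proposition 3.1.**

(1) *If $x\ne0$ has support $T$, $w\in(0,\infty)^N$ and $D_*=D_*(T,w)$, then*
$$D_*-C\sqrt{D_*\log(2D_*)}\le d(x,w)\le D_*.$$
*Hence $D_*$ locates the phase transition for every positive weight vector.*

(2) *Suppose that $|T_t|=k$ and $|T_t\cap\widetilde T|=\alpha\rho k$ for all $t$, where $0<|\widetilde T|=\rho k<N$. The infimum of $D(T_t,w)$ over all weights that are constant on $\widetilde T$ and on $\widetilde T^c$ equals*
$$n^*=\rho k\,\Theta(\alpha)+(N-\rho k)\,\Theta\Big(\frac{(1-\alpha\rho)k}{N-\rho k}\Big).$$
*If $n^*<(1-\delta)n$, then (3.4) holds with $K(w^*)\le\rho k$.*

(3) *Suppose that the signals are independent of the matrices and the noise, and that each $T_t$ contains the indices $i$ independently with probabilities $\pi_i$. Then $\inf_w\mathbb ED(T_t,w)=\sum_i\Theta(\pi_i)$. If this sum is at most $(1-2\delta)n$, then (3.4) holds with probability at least $1-Le^{-c\delta^2n/h}$.*

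**Remark 3.4.** The decoder is told none of $\widetilde T,\alpha,\rho,k,\pi$. For example, let all supports have size $k$ and lie in an unknown set of size $10k$. Then $\alpha=0.1$ and $n^*<3.3k$. Under (3.1) and (3.2), $n=\lceil3.4k\rceil$ measurements per frame recover all but $O(\log^3(N/k))$ frames with high probability. Here consecutive supports may be disjoint, and their union may be much larger than $n$. Standard $l_1$ minimization needs about $2k\log(N/k)$ measurements when $N/k$ is large.

## 4 Proofs

**Proof of Lemma 2.2.** Fix a set $S$ of size $s\le m$. For $\xi\in\mathbb R^S$ with nonzero entries, put $r=y-A_S\xi$, $v=\bar A^Tr/\|r\|_2$ and $\gamma=\|r\|_2/\lambda$. The vector $\xi$ solves (1.3) if and only if
$$\xi_iv_i>0\ \text{ and }\ w_i=\gamma|v_i|\quad(i\in S),\qquad w_i\ge\gamma|v_i|\quad(i\notin S,\ i\ge1).\tag{4.1}$$
For fixed $\bar A$ and $\lambda$, on each orthant of $\mathbb R^S$, the map
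$$\xi\mapsto w_S=\operatorname{diag}(\operatorname{sgn}\xi)\,A_S^T(y-A_S\xi)/\lambda$$
is affine. Its Jacobian has modulus $\lambda^{-s}\det(A_S^TA_S)$, which is almost surely positive. By Lemma 2.1, we may use this map to replace integration over $w_S$ by integration over $\xi$. Next, with $\xi$ fixed, we replace $\lambda$ by $\gamma=\|r\|_2/\lambda$. The solutions with support $S$ thus contribute
$$\int_0^\infty\frac{d\gamma}\gamma\int d\xi\int dw_{S^c}\ \mathbb E\Big[\mathbf 1_{(4.1)}\,F\,q(w)\Big(\frac\gamma{\|r\|_2}\Big)^s\det(A_S^TA_S)\Big]\tag{4.2}$$
to the left side of the lemma, where $w_S=\gamma|v_S|$ and $u=\xi/\tau+v$. All integrands are nonnegative, so the order of integration is immaterial.

In the inner expectation, $\xi$ is deterministic. Put $f=\bar x-\xi$, which is nonzero for almost every $\xi$, and let $P$ be the projection onto $f^\perp$. The vector $r=\bar Af$ is independent of $\bar AP$. Rotate $\mathbb R^m$ so that $r$ points along the first axis. The first row of $\bar A$ becomes $v^T$, and the other $m-1$ rows are independent $N(0,P)$ vectors, independent of $v$.

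The component of $v$ along $f$ is $\|r\|_2/\|f\|_2=\kappa/\beta$ and has the $\chi_m$ distribution. The remaining part of $v$ is an independent $N(0,P)$ vector. So $v$ has density
$$\frac{\sqrt{2\pi}}{2^{m/2-1}\Gamma(m/2)}\Big(\frac\kappa\beta\Big)^{m-1}\mathbf 1_{\{\kappa>0\}}\,\phi(v),\tag{4.3}$$
where $\phi$ is the standard Gaussian density on $\mathbb R^{N+1}$.

Since $\|r\|_2=\langle v,f\rangle$, every factor in (4.2) except the determinant depends on $\bar A$ only through $v$. By the Cauchy–Binet formula, the determinant is the sum of the squared $s\times s$ minors of the rotated matrix $A_S$. Each minor is linear in each row. By Jensen's inequality, its expected square can only grow if the covariance $P$ of the last $m-1$ rows is replaced by the identity. Separating the minors that use the first row from the others gives
$$\mathbb E[\det(A_S^TA_S)\mid v]\le\binom{m-1}{s}s!+\binom{m-1}{s-1}(s-1)!\,\|v_S\|_2^2\le\frac{(m-1)!}{(m-s)!}\big(m+\|v_S\|_2^2\big).\tag{4.4}$$
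For $s=0$, both the determinant and the last expression equal $1$.

For each $i\in S$, change variables from $(\xi_i,v_i)$ to $u_i=\xi_i/\tau+v_i$ and $w_i=\gamma|v_i|$. This maps $\{\xi_iv_i>0\}$ bijectively onto $\{\gamma|u_i|>w_i>0\}$, and $d\xi_i\,dv_i=(\tau/\gamma)\,du_i\,dw_i$. These Jacobians combine with $(\gamma/\|r\|_2)^s$ to give $\kappa^{-s}$. For $i\notin S$ we have $u_i=v_i$.

By (2.4), $\phi(v)=\phi(u-\bar x/\tau)\,e^{\beta^2/2-\kappa}$. The duplication formula and the Stirling-type bound $\Gamma(b+\frac12)\le\sqrt{2\pi}(b/e)^b$ give
$$\frac{\sqrt{2\pi}\,(m-1)!}{2^{m/2-1}\Gamma(m/2)}=2^{(m+1)/2}\,\Gamma\Big(\frac{m+1}2\Big)\le4\Big(\frac me\Big)^{m/2}.$$
Hence the integrand in the new variables is at most $F\,\Lambda\,q(w)\,\phi(u-\bar x/\tau)$. Its domain is the set of $(u,w)$ for which (2.2) yields the given $S$. These domains are disjoint, and summing over $S$ proves the lemma. ∎

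**Proof of Lemma 2.3.** (1) Put $b=\eta B$, $E=\{\gamma|u|>w\}$ and
$$X=\eta\big(\ell_\gamma(u,w)-\min\{\gamma^2u^2,W^2\}\big).$$
Then $|X|\le b$, and $X=0$ outside $E$. The product in question equals $\mathbb Ee^{-X}\cdot\mathbb Ee^{X-2b^2\mathbf 1_E}$. By the arithmetic–geometric mean inequality, it is at most the square of $\frac12\mathbb E(e^{-X}+e^{X-2b^2\mathbf 1_E})$. Outside $E$ both exponentials equal $1$. On $E$,
$$\tfrac12\big(e^{-X}+e^{X-2b^2}\big)=e^{-b^2}\cosh(X-b^2)\le e^{-b^2+(b+b^2)^2/2}\le1.$$

(2) Put $b=\eta\gamma^2\le4\eta$. We have $\ell_\gamma(\mu+g,w)-\gamma^2g^2\le1+w^2+\gamma^2(1-g^2)$, and
$$\log\mathbb Ee^{b(1-g^2)}=b-\tfrac12\log(1+2b)\le b^2\le\eta\zeta.$$
This proves the first bound.

For the second, let $w<\infty$ and $\theta=w/\gamma$, and define
$$f(u)=\ell_\gamma(u,w)-\gamma^2u^2=\big(1+\gamma^2-\gamma^2(u^2-\theta^2)\big)\mathbf 1_{\{|u|>\theta\}}.$$
Put $P=\mathbb P(|g|>\theta)$ and $Q=\theta\,\mathbb E(|g|-\theta)_+$. Integration by parts gives $\mathbb E[|g|(|g|-\theta)_+]=P$. Therefore
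$$\psi(\theta)=P-Q,\qquad\mathbb E(g^2-\theta^2)_+=P+Q,\qquad\mathbb Ef(g)=P-\gamma^2Q.$$
Since $\psi$ is convex and $\theta\psi'(\theta)=-2Q$, every $a\ge0$ satisfies
$$\psi(a\theta)\ge P-(2a-1)Q\ge P-a^2Q.\tag{4.5}$$

The function $\theta\mapsto e^{\theta^2/2}\mathbb P(|g|>\theta)$ is decreasing. Hence, given $|g|>\theta$, the variable $g^2-\theta^2$ is stochastically smaller than an exponential variable of mean $2$. It follows that $\mathbb Ef(g)^2\le(25+16\cdot8)P\le200P$. As $\eta f\le1$, we have $e^{\eta f}\le1+\eta f+\eta^2f^2$. Applying (4.5) with $a=\gamma/\sqrt{1+\zeta}$, we obtain
$$\mathbb Ee^{\eta f(g)}\le1+\eta\big[(1+\zeta)P-\gamma^2Q\big]\le1+\eta(1+\zeta)\,\psi\big(w/\sqrt{1+\zeta}\big).\tag{4.6}$$

For general $\mu$, completing the square gives
$$\mathbb Ee^{\eta[\ell_\gamma(\mu+g,w)-\gamma^2g^2]}=e^{(b+2b^2)\mu^2}\,\mathbb Ee^{\eta f(\mu'+g)},\qquad\mu'=(1+2b)\mu.\tag{4.7}$$
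The function $e^{\eta f(u)}$ is the sum of $(e^{\eta(1+\gamma^2)}-1)\mathbf 1_{\{|u|>\theta\}}$ and a nonincreasing function of $|u|$. The variable $|\mu'+g|$ is stochastically larger than $|g|$. Moreover, $\mathbb P(|\mu'+g|>\theta)$ is an even function of $\mu'$ with second derivative at most $1/2$, so it is at most $P+\mu'^2/4$. Consequently
$$\mathbb Ee^{\eta f(\mu'+g)}\le\mathbb Ee^{\eta f(g)}+(e^{5\eta}-1)\mu'^2/4\le\mathbb Ee^{\eta f(g)}+5\eta\mu^2.$$
Since $b+2b^2\le5\eta$, the second bound follows from (4.6) and (4.7). For $w=\infty$, use (4.7) with $f=0$. ∎

**Proof of Theorem 3.1.** By (3.2), $N$ and $\zeta n$ are large, and $1/\zeta$ and $W$ are at most $N$.

Put $\bar w_i=\min\{w_i^*,W_0\}$. Since $N\psi(W_0)\le\zeta n$,
$$D(T,\bar w)\le D(T,w^*)+\zeta n\quad\text{for every }T.\tag{4.8}$$
Let $j_i=\max\{1,\lceil\sqrt{1+\zeta}\,\bar w_i/\zeta\rceil\}\le J$, and let $q_i^*$ be the uniform density on $I_{j_i}$. Every $w\in I_{j_i}$ lies between $\sqrt{1+\zeta}\,\bar w_i$ and $\sqrt{1+\zeta}\,\bar w_i+2\zeta$. Hence
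$$1+w^2+\zeta\le(1+5\zeta)(1+\bar w_i^2),\qquad\psi\big(w/\sqrt{1+\zeta}\big)\le\psi(\bar w_i).\tag{4.9}$$
Define the potential of a state by
$$\Phi(q)=\sum_{i=1}^N\int q_i^*\log\frac{q_i^*}{q_i}\ \ge0.$$

*Claim.* Fix a state and a frame satisfying (3.1). Outside an event of probability $e^{-c\delta^3n/h^2}$, one step has the following properties.

(a) If it accepts, then $\|\widehat x-x\|_2\le10\varepsilon/\sqrt\delta$.

(b) If it rejects and $D(T,w^*)\le(1-\delta)n$, then $\Phi$ decreases by at least $\eta\delta n/4$.

The claim implies the theorem. The states at time $t$ are independent of $(A_t,z_t)$, so the claim applies to each of the $JL$ steps. By (3.2), the factor $J$ in the union bound is absorbed by decreasing $c$. Choose $j$ such that $j_i=j$ for all but $K(w^*)$ indices. By (3.3), copy $j$ starts with
$$\Phi\le-N\log\Big(1-\frac n{2N}\Big)+K(w^*)\log\frac{2JN}n\le n+CK(w^*)h.$$
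This copy therefore rejects at most $4(n+CK(w^*)h)/(\eta\delta n)$ times, which gives (3.5).

It remains to prove the claim. If $\bar x=0$, the step accepts $\widehat x=0$. Assume $\bar x\ne0$, and use the notation (2.1) for the data $(A',y')$.

*Step 1: the range of the parameters.* Condition on $A',y',w,U$. The entries of $y''-A''\widehat x$ are independent $N(0,\|\bar x-\widehat x\|_2^2)$, so $m/\beta^2$ is distributed as $\chi^2_{n-m}/(n-m)$. The density of $\log\chi_\nu$ is at most $\sqrt{\nu/\pi}$ by Stirling's formula. Hence
$$\text{the conditional density of }\log\tau\text{ is at most }\sqrt n.\tag{4.10}$$

Let $\mathcal G$ be the event that all columns of $A'$ have norm at most $2\sqrt m$ and
$$|\beta^2/m-1|\le\zeta/B,\qquad\tfrac12\sqrt m\,\|\bar x\|_2\le\|y'\|_2\le2\sqrt m\,\|\bar x\|_2.$$
Standard chi-square tail bounds give
$$\mathbb P(\mathcal G^c)\le2e^{-c\zeta^3n/B^2}+(N+2)e^{-cn}.$$
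On $\mathcal G$, acceptance implies $\|\widehat x-x\|_2^2\le\beta^2\tau^2\le2\varepsilon^2/\zeta$, which is (a). Also, the doubling of $\lambda$ stops once $\lambda\ge\|y'\|_2/2$, so on $\mathcal G$ it takes $O(N)$ rounds.

Let $\mathcal E$ be the event that $\mathcal G$ holds and the step rejects. On $\mathcal E$ we have $\varepsilon^2/\tau^2<\zeta m$. The residual norm in (1.3) is nondecreasing in $\lambda$. So if $\lambda$ was doubled at least once, the stopping rule gives $\gamma>1$. Otherwise $\lambda\le2\varepsilon$. Since $\kappa=\gamma\lambda/\tau$, in both cases
$$(\gamma^2-1)\kappa\ge-2\varepsilon/\tau\ge-2\sqrt{\zeta m}\ge-\zeta n.\tag{4.11}$$

We next check that $\mathcal E$ implies $\varepsilon/N\le\tau\le e^{3N}\varepsilon$ and
$$N^{-2}\le\gamma\le2,\qquad|\beta^2/m-1|\le\zeta/B,\qquad\kappa\ge e^{-4N},\qquad\kappa\ge1\ \text{ if }s=0.\tag{4.12}$$
The lower bound on $\tau$ follows from rejection. Comparing $\widehat x$ with $0$ in (1.3) gives $\zeta\|\widehat x\|_1\le\|y'\|_2^2/(2\varepsilon)$. With (3.1), this yields $\tau\le\|\bar x-\widehat x\|_2\le e^{3N}\varepsilon$. If some $i$ lies in $S$, then $\gamma=w_i/|v_i|\ge\zeta/(2\sqrt m)\ge N^{-2}$. If $s=0$, then $\kappa=\beta\|y'\|_2/\|\bar x\|_2\ge1$ and $\gamma\ge\min\{1,\kappa\tau/(2\varepsilon)\}\ge N^{-2}$. In both cases $\kappa=\gamma\lambda/\tau\ge e^{-4N}$.

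*Step 2: a deterministic inequality.* Suppose $D(T,w^*)\le(1-\delta)n$. Put $\mu=\bar x/\tau$, $g=u-\mu$ and $\ell_i^*=\int q_i^*(b)\,\ell_\gamma(u_i,b)\,db$. Define $e_0=10\mu_0^2$ and, for $i\ge1$,
$$e_i=\begin{cases}(1+5\zeta)(1+\bar w_i^2),&i\in T,\\(1+\zeta)\psi(\bar w_i)+10\mu_i^2,&i\notin T.\end{cases}$$
Define positive functions $F_0,\dots,F_N$ by $\log F_0=\eta(\gamma^2u_0^2-\gamma^2g_0^2-e_0)$ and
$$\log F_i=\big[\log Z_i+\eta\ell_\gamma(u_i,w_i)-2\eta^2B^2\mathbf 1_{\{i\in S\}}\big]+\eta\big[\ell_i^*-\gamma^2g_i^2-e_i\big].$$
Finally, put
$$Y=\sum_{i=0}^N\log F_i+\frac{(m-s-\kappa)_+^2}{2m}.$$

A rejection changes the potential by $\Delta\Phi=\sum_{i\ge1}(\log Z_i+\eta\ell_i^*)$. By (2.2),
$$\gamma^2u_0^2+\sum_{i\ge1}\ell_\gamma(u_i,w_i)=\gamma^2\|v\|_2^2+(1+\gamma^2)s.$$
Using (2.4) and $\eta B^2=\zeta$, we get
$$\sum_{i=0}^N\log F_i=\Delta\Phi+\eta\Big[V-2\zeta s-\sum_{i=0}^Ne_i\Big],$$
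where
$$V=\gamma^2(2\kappa-\beta^2)+(1+\gamma^2)s=m+\gamma^2(m-\beta^2)+(\gamma^2-1)\kappa-(1+\gamma^2)(m-s-\kappa).$$

On $\mathcal E$ we have $m\ge(1-2\zeta)n$, $\gamma^2(m-\beta^2)\ge-\zeta n$ and (4.11). Therefore
$$V\ge(1-4\zeta)n-5(m-s-\kappa)_+.$$
By (3.1) and (4.8),
$$\sum_ie_i\le(1+5\zeta)(1-\delta+\zeta)n+10\varepsilon^2/\tau^2\le(1-\delta+16\zeta)n.$$
Moreover, $s\le n$, and every real $b$ satisfies $5\eta b\le b^2/(2m)+\frac{25}2\eta^2m\le b^2/(2m)+\eta\zeta n$. Together these estimates give
$$Y\ge\Delta\Phi+\eta(\delta-23\zeta)n\ge\Delta\Phi+\tfrac12\eta\delta n\qquad\text{on }\mathcal E.\tag{4.13}$$

*Step 3: an exponential moment of $Y$.* For fixed $\tau$, the quantity $F=e^Y\mathbf 1_{(4.12)}$ is a function of $(u,w,\gamma)$, so it can be evaluated at the solution of (1.3) for any $\lambda$. Its value at the selected $\lambda$ is at most the sum of its values at all $\lambda=2^{U+j}\varepsilon$, $j\ge0$. Averaging over $U$, and then using (4.10) and Lemma 2.2, we obtain
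$$\mathbb E[e^Y\mathbf 1_{\mathcal E}]\le\frac{\sqrt n}{\log2}\int_{\varepsilon/N}^{e^{3N}\varepsilon}\frac{d\tau}\tau\,\mathbb E\int_0^\infty F\,\frac{d\lambda}\lambda\le\frac{\sqrt n}{\log2}\int_{\varepsilon/N}^{e^{3N}\varepsilon}\frac{d\tau}\tau\int_{N^{-2}}^2\mathbb E_0[F\Lambda]\,\frac{d\gamma}\gamma.\tag{4.14}$$

Fix $\tau$ and $\gamma$. Under $\mathbb E_0$ the factors $F_i$ are independent. We have $\mathbb E_0F_0\le1$ by Lemma 2.3(2) with $w=\infty$. For $i\ge1$, first integrate over $w_i$ using Lemma 2.3(1). Then apply Jensen's inequality to the average that defines $\ell_i^*$, and use Lemma 2.3(2) and (4.9). This gives $\mathbb E_0F_i\le1$. Also, $0\le\ell_\gamma\le B$ for weights at most $W$, so $F_i\le e^{2\eta B}\le3$ for $i\ge1$.

We now bound the three factors of $\Lambda$ under (4.12). Since $\varphi(b)\le(b-1)^2$ for $|b-1|\le1/2$, the first factor is at most $C\sqrt m\,e^{\eta\zeta n}$. For the second, let $j=m-s$. If $j>\kappa$, then
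$$\frac{\kappa^je^{-\kappa}}{j!}\le e^{-j\varphi(\kappa/j)}\le e^{-(j-\kappa)^2/(2m)},$$
and otherwise this factor is at most $1$. Thus it cancels the last term in $Y$. In the third factor, $\|v_S\|_2^2\le mW^2N^4$. Therefore
$$F\Lambda\le N^Ce^{\eta\zeta n}\Big(1+\sum_{i=1}^N\frac{\mathbf 1\{i\in S,\ e^{-4N}\le\kappa\le1\}}\kappa\Big)\prod_{j=0}^NF_j.$$

In the $i$-th term of the sum, bound $F_i$ by $3$, and fix $w$ and all coordinates of $u$ except $u_i$. The condition $i\in S$ describes two half-lines for $u_i$. By (2.2) and (2.3), on each of them $\kappa$ is affine in $u_i$, with slope of modulus $w_i/\gamma\ge\zeta/2$. The density of $u_i$ is less than $1$. So the expectation of the fraction over $u_i$ is at most
$$\frac4\zeta\int_{e^{-4N}}^1\frac{d\kappa}\kappa=\frac{16N}\zeta.$$
The product of the other factors $F_j$ has expectation at most $1$. Hence $\mathbb E_0[F\Lambda]\le N^Ce^{\eta\zeta n}$, and (4.14) gives $\mathbb E[e^Y\mathbf 1_{\mathcal E}]\le N^Ce^{\eta\zeta n}$.

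By (4.13) and Markov's inequality,
$$\mathbb P\big(\mathcal E,\ \Delta\Phi>-\tfrac14\eta\delta n\big)\le N^Ce^{\eta\zeta n-\eta\delta n/4}\le N^Ce^{-c\delta^2n/h^2}.$$
Adding $\mathbb P(\mathcal G^c)$ and using (3.2) proves the claim. ∎

**Proof of Theorem 3.2.** We enumerate the possible sets of rejection times, as in the construction of experts in [4]. Use the step with margin $\delta/2$. Let $M$ be the bound (3.5) for this margin, with $K(w^*)$ replaced by $N$, rounded up. The proof of Theorem 3.1 gives this bound for any of the initial states (3.3).

Before frame $t$, the decoder holds a state $q^I$ for each $I\subseteq\{1,\dots,t-1\}$ with $|I|\le M$. The state $q^\emptyset$ is (3.3) with $j=1$. The decoder performs one step from each $q^I$. It retains $q^I$ and, if $|I|<M$, stores the resulting state as $q^{I\cup\{t\}}$. It outputs an accepted estimate if there is one. There are at most $(L+1)^M$ states, and part (a) of the claim gives the error bound.

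Fix $w^*$ and put $\Psi(a)=\sum_{i=1}^N\psi(aw_i^*)$. This function decreases continuously from $N$ to $0$, and
$$D(T,aw^*)=\Psi(a)+\sum_{i\in T}\big(1+a^2w_i^{*2}-\psi(aw_i^*)\big).$$
The last sum is nonnegative and nondecreasing in $a$. For a frame satisfying (3.7), start from a minimizing $a$ and decrease it until $\Psi(a)$ is a positive multiple of $\delta n/2$. If $T_t=\emptyset$, simply take $\Psi(a)=\delta n/2$. In both cases $D(T_t,aw^*)\le(1-\delta/2)n$. Thus the frames satisfying (3.7) fall into at most $2/\delta$ deterministic classes, and each class satisfies (3.4) with margin $\delta/2$ for a single weight vector.

For one class, start with $I=\emptyset$. Add $t$ to $I$ whenever frame $t$ belongs to the class and the step from $q^I$ rejects it. The state followed at time $t$ depends only on the past, so part (b) of the claim applies. Outside the exceptional events, the potential argument allows at most $M$ such rejections. In particular, the state to be followed is always among those held. Every lost frame of the class is one of these rejections. Summing over the classes and taking a union bound over all steps completes the proof. ∎

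**Proof of Theorem 3.3.** Put $h_0=\log(N/n)$, $b=8\log(2+8R^2)$, $k=\lceil bn/h_0\rceil$ and $L=\lfloor K/k\rfloor$. Taking $c_R$ small makes $h_0$ as large as we wish in terms of $R$. Then $k\le2bn/h_0\le n$ and $L\ge Kh_0/(4bn)$.

Choose $k$ disjoint blocks of $p=\lfloor N/k\rfloor$ indices. Consider the vectors that have one entry equal to $2R/\sqrt k$ in each block and vanish elsewhere. A greedy choice gives a family $\mathcal X$ of at least $p^k/(2^kp^{k/2})$ such vectors, any two of which differ in more than $k/2$ blocks. Its members have norm $2R$ and mutual distances greater than $2R$. Also $\log|\mathcal X|\ge kh_0/4\ge bn/4$.

Draw $x_1,\dots,x_L$ independently and uniformly from $\mathcal X$. The data of the other frames are independent of frame $t$, and each entry of $y_t$ has variance $1+4R^2$. So the mutual information between $x_t$ and all the data is at most $\frac n2\log(1+4R^2)$. An estimate with error at most $R$ identifies $x_t$. By Fano's inequality, this happens with probability at most
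$$\frac{\frac n2\log(1+4R^2)+\log2}{bn/4}\le\frac12.$$
Hence some fixed sequence has at least $L/2$ frames with error greater than $R$, in expectation.

Let $T_t$ be the support of $x_t$. Then (3.1) holds, and $\Omega=\bigcup_tT_t$ has at most $K$ elements. Put $w_i^*=\sqrt{2\log(K/k)}$ on $\Omega$ and $w_i^*=\sqrt{2\log N}$ elsewhere. Then $K(w^*)\le K$. Since $K/k\le h_0e^{c_Rh_0}$,
$$D(T_t,w^*)\le k\Big(3+2\log\frac Kk\Big)\le\frac{2bn}{h_0}\big(3+2\log h_0+2c_Rh_0\big)\le\frac n2$$
when $c_R$ is small enough. ∎

**Proof of Proposition 3.1.** (1) By symmetry we may assume $x_T>0$. Put
$$X(a)^2=\sum_{i\notin T}(|g_i|-aw_i)_+^2,\qquad\Psi(a)=\mathbb EX(a)^2.$$
Let $g'$ be the component of $g_T$ along $w_T$, and let $G$ be the norm of the remaining part of $g_T$. Then
$$\operatorname{dist}^2(g,a\,\partial\|x\|_{1,w})=G^2+(a\|w_T\|_2-g')^2+X(a)^2.$$
The expectation of this expression is $D(T,aw)$, which gives the upper bound.

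For each integer $1\le j\le\min\{\Psi(0),D_*\}^{1/2}$, choose $a_j$ with $\Psi(a_j)=j^2$. Put $\Delta=1+\max_j(j-X(a_j))_+$, where an empty maximum is zero. Each $X(a_j)$ is a $1$-Lipschitz function of $g$ with second moment $j^2$. Gaussian concentration therefore gives $\mathbb E\Delta\le C\sqrt{\log(2D_*)}$.

Since $X$ and $\Psi$ decrease in $a$, we have $X(a)\ge\min\{\Psi(a),D_*\}^{1/2}-\Delta$ for all $a$. Also $|T|+a^2\|w_T\|_2^2+\min\{\Psi(a),D_*\}\ge D_*$. By the triangle inequality in $\mathbb R^3$,
$$\inf_{a\ge0}\operatorname{dist}(g,a\,\partial\|x\|_{1,w})\ge\sqrt{D_*}-\big|G-\sqrt{|T|}\big|-|g'|-\Delta.$$
Taking expectations gives $\sqrt{d(x,w)}\ge\sqrt{D_*}-C\sqrt{\log(2D_*)}$, and the lower bound follows.

(2) The quantity $D(T_t,w)$ does not depend on $t$. It is the sum of a function of the weight on $\widetilde T$ and a function of the weight on $\widetilde T^c$. Minimizing the two separately gives $n^*$. Weights close enough to the infimum satisfy (3.4), and they are constant outside $\widetilde T$.

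(3) We have $\mathbb ED(T_t,w)=\sum_i[\pi_i(1+w_i^2)+(1-\pi_i)\psi(w_i)]$, and coordinatewise minimization gives the formula. Let $w^*$ consist of the minimizers truncated at $W_0$, with $w_i^*=W_0$ when $\pi_i=0$. As in (4.8), $\mathbb ED(T_t,w^*)\le(1-2\delta+\zeta)n$. The summands of $D(T_t,w^*)$ are independent and lie in $[0,B]$, so their total variance is at most $Bn$. Bernstein's inequality gives
$$\mathbb P\big(D(T_t,w^*)>(1-\delta)n\big)\le e^{-c\delta^2n/h}.$$
A union bound over $t$ finishes the proof. ∎
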